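# The Maximum Number of Modes of a Graphical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors in the exponent and the radius, how many modes a graphical model on any given graph of bounded degree can have. A *$\delta$-mode* is a labeling that is more probable than all others within Hamming distance $\delta$. Let $\tau_\delta$ be the least number of variables whose removal leaves connected pieces of size at most $\delta$. A model with $L$ labels has at most $L^{\tau_\delta}$ such modes.

We give two constructions. The first produces a pairwise model with $L^{\Omega(\tau_{2\delta})}$ modes on every graph and for every $\delta$, once $L$ exceeds a constant that depends only on the degree. It also yields locally checkable codes of optimal order on all these graphs. The second construction uses two labels. It shows that, for any $L\ge2$, the maximal exponential growth rate of the number of $\delta$-modes tends to zero with growing $\delta$ exactly on hyperfinite classes of graphs.

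## 1 Introduction

A discrete graphical model assigns probabilities to exponentially many labelings, and its modes are a natural summary of this distribution. Chen et al. (2013) introduced the problem of computing the $M$ best modes. They observed that the set of modes shrinks as the radius $\delta$ grows, which describes the landscape at all scales, and they measured its size on chain models. Later work gave algorithms for trees and loopy graphs (Chen et al., 2014, 2016, 2018).

The value of this description depends on how quickly the set shrinks. On a chain with $n$ variables and $L$ labels, the maximum number of $\delta$-modes is $L^{\lfloor n/(\delta+1)\rfloor}$. It is attained by blocks of $\delta+1$ variables that are forced to agree. On loopy graphs this construction can be far from optimal, because many independent choices can share the variables that keep them stable.

In this paper we show that the answer is governed by the cost of cutting the graph into pieces of size $\delta$. The upper bound is simple. Our main result is a matching lower bound for every graph of bounded degree. No logarithmic factors are lost, and the number of labels depends neither on the size of the graph nor on $\delta$.

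The proof has three steps. We first divide the graph into clusters, each of which will hold one symbol. We then discard connections that no minimum cut between clusters needs. What remains satisfies an isoperimetric inequality and therefore has few small cuts. Finally, we impose random linear constraints, and use the scarcity of cuts to show that their solutions are far apart.

The number of labels this requires is constant but very large. A separate construction shows that the main qualitative consequence already holds for binary models.

**Related Work.** Spink (2013) determined the maximum number of 1-modes of a binary pairwise model on the complete graph. Hastings (2016) studied local optima of bounded-degree instances. Newman and Stein (1999) showed that lattice spin glasses have exponentially many $\delta$-modes for each fixed $\delta$.

The closest results concern codes with local checks. Bravyi et al. (2010) proved that a classical code of distance $\delta$ on the square lattice stores $O(n/\sqrt\delta)$ bits. Our upper bound is their argument. Yoshida (2013) approached their bound, and Baspin (2023) and Lin et al. (2023) attained it on Euclidean lattices of every dimension. For a general bounded-degree graph with expansion $\phi$, Baspin (2023) obtained dimension and distance $\Omega(\phi^2n/\log n)$, and noted that matching the upper bounds would require dimension $\Omega(\phi n)$ and distance $\Omega(n)$. These parameters are a special case of our theorem. Our characterization of hyperfinite classes is analogous to the characterization of amenable groups by cellular automata (Bartholdi and Kielak, 2019). We credit individual techniques where they are used.

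## 2 Mode Counting Problem

Let $G=(V,E)$ be a graph with $n$ vertices. A *model on $G$ with $L$ labels* is a distribution proportional to $\exp(-f(x))$, where
$$f(x)=\sum_{v\in V}f_v(x_v)+\sum_{uv\in E}f_{uv}(x_u,x_v),\qquad x\in\{1,\dots,L\}^V .$$
For a vertex set $X$, we write $\partial X$ for the set of edges with exactly one end in $X$. For vertex weights $\rho$, we write $\rho(X)=\sum_{v\in X}\rho(v)$.

**Definition 1.** *Let $\delta\ge1$ be an integer. A labeling $x$ is a* $\delta$-mode *if $f(y)>f(x)$ for every $y\ne x$ that differs from $x$ on at most $\delta$ vertices.*

Chen et al. (2013) assume that all energies are distinct. A small generic change of the unary terms achieves this and destroys no mode, so that assumption does not affect the following problem.

**Problem 1.** *Determine $\mathsf M_\delta(G,L)$, the largest number of $\delta$-modes of a model on $G$ with $L$ labels.*

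This number is nondecreasing in $L$, since unwanted labels can be given a large penalty.

**Definition 2.** *The* fragmentation number *$\tau_d(G)$ is the smallest size of a set $Z\subseteq V$ such that every component of $G-Z$ has at most $d$ vertices.*

**Lemma 1.** $\mathsf M_\delta(G,L)\le L^{\tau_\delta(G)}$.

*Proof.* Let $Z$ attain $\tau_\delta(G)$. Suppose two modes agree on $Z$ and differ on a component of $G-Z$. Exchange their labels on that component. Each labeling changes on at most $\delta$ vertices, so both energies increase. But the sum of the two energies is unchanged. Hence a mode is determined by its labels on $Z$. □

Our main result is the converse.

**Theorem 2.** *For every $\Delta\ge2$ and $\varepsilon\in(0,1]$ there is an $L_0$ with the following property. For every graph $G$ of maximum degree at most $\Delta$, every $\delta\ge1$ and every $L\ge L_0$,*
$$\frac{\varepsilon}{12000\,\Delta^3}\;\tau_{(1+\varepsilon)\delta}(G)\;\le\;\log_L\mathsf M_\delta(G,L)\;\le\;\tau_\delta(G).$$
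*In the lower bound the labels used are bit strings, and the modes counted form a binary linear code. Each parity check involves one vertex or two adjacent vertices. Distinct codewords differ on more than $\delta$ vertices.*

For two labels we prove the following.

**Theorem 3.** *For every $\Delta\ge2$ and $\eta>0$ there is a $c>0$ with the following property. For every $\delta$ there is a $\delta'$ such that every graph $G$ of maximum degree at most $\Delta$ with $\tau_{\delta'}(G)\ge\eta n$ satisfies $\mathsf M_\delta(G,2)\ge2^{cn}$.*

Note that $c$ does not depend on $\delta$. A class $\mathcal G$ of graphs is *hyperfinite* if $\sup_{G\in\mathcal G}\tau_\delta(G)/|V(G)|\to0$ as $\delta\to\infty$. Lemma 1 and Theorem 3 give the two directions of the next statement.

**Corollary 1.** *Let $\mathcal G$ be a class of graphs of bounded degree, and let $L\ge2$. Then*
$$\lim_{\delta\to\infty}\ \sup_{G\in\mathcal G}\frac{\log\mathsf M_\delta(G,L)}{|V(G)|}=0$$
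*if and only if $\mathcal G$ is hyperfinite.*

## 3 Construction for a Constant Number of Labels

In this section we prove Theorem 2. Put $d=\lfloor(1+\varepsilon)\delta\rfloor$ and $\tau=\tau_d(G)$. Components of $G$ can be treated separately, and a component with at most $d$ vertices can be fixed to the zero labeling. We therefore assume that $G$ is connected and $\tau\ge1$.

### 3.1 Choosing the Clusters

We first distribute the fragmentation cost over the vertices. The proof uses the rounding of Kleinberg and Tardos (2002), followed by total variation smoothing (Rudin et al., 1992).

**Lemma 4.** *There are weights $\rho:V\to[0,2\Delta]$ with $\rho(V)\ge\tau$ such that, for all $X,Y\subseteq V$ with $|Y|\le\delta$,*
$$\rho(X\cap Y)\le2|\partial X|+\frac5\varepsilon\,\rho(X\setminus Y).\tag{1}$$

*Proof.* Let $\mu\ge0$ maximize $\mu(V)$ subject to $\mu(D)\le|\partial D|$ for all sets with $|D|\le d$. By linear programming duality, these sets have weights $w_D\ge0$ with $\sum_{D\ni v}w_D\ge1$ for all $v$ and $\sum_Dw_D|\partial D|=\mu(V)$.

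Draw sets independently with probabilities proportional to $w_D$, and assign each vertex to the first set that contains it. The ends of an edge $e$ are separated only if the first set meeting $e$ contains exactly one of them. This has probability at most $\sum_{D:\,e\in\partial D}w_D$. So some outcome separates at most $\mu(V)$ edges. Deleting one end of each shows that $\tau\le\mu(V)$.

Now consider flows that send at most one unit along each edge, in either direction. Let $\rho(v)$ be $\mu(v)$ plus the net inflow at $v$, and choose the flow that minimizes $\sum_v\rho(v)^2$. Then $\rho(V)=\mu(V)$, and
$$\rho(D)\le2|\partial D|\quad\text{whenever }|D|\le d.\tag{2}$$
In particular $\rho\le2\Delta$. By optimality, an edge $uv$ with $\rho(u)>\rho(v)$ carries a full unit from $u$ to $v$. The set $\{\rho<0\}$ therefore has nonnegative net inflow and nonnegative total weight, so it is empty.

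To prove (1) we may assume $Y\subseteq X$. If $|X|\le d$, use (2). Otherwise, let $\theta$ be the $(d+1)$-th largest value of $\rho$ on $X$, counted with multiplicity, and let $D=\{v\in X:\rho(v)>\theta\}$. Then $|D|\le d$. At least $d+1-\delta\ge\varepsilon\delta$ vertices of $X\setminus Y$ have weight at least $\theta$. Hence
$$\rho(Y\setminus D)\le\theta\delta\le\rho(X\setminus Y)/\varepsilon,\qquad\rho(X\setminus D)\le2\rho(X\setminus Y)/\varepsilon .$$
Every edge from $D$ to $X\setminus D$ carries a unit into $X\setminus D$, and flow leaves $X\setminus D$ only through $\partial X$. It follows that $|\partial D|\le\rho(X\setminus D)+|\partial X|$. Substituting these bounds into $\rho(Y)\le2|\partial D|+\rho(Y\setminus D)$ gives (1). □

Next we group vertices along a spanning tree, as in well-linked decompositions (Chekuri et al., 2005). Root the tree, and repeatedly remove a minimal rooted subtree of weight at least 1. Each such subtree has weight at most $3\Delta$. Merge the remainder, of weight less than 1, with an adjacent piece. This partitions $V$ into connected *clusters* $C_t$, $t\in T$, with
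$$1\le\rho(C_t)\le4\Delta,\qquad|T|\ge\tau/(4\Delta).$$
Call a set $S\subseteq T$ *light* if $\sum_{t\in S}|C_t|\le\delta$.

A *network* is a finite multigraph $H$ whose vertices are *terminals*, of degree at most 1, and *inner vertices*, of degree at most 3. If $T$ is the set of terminals, its *cut function* is
$$\lambda_H(S)=\min\{|\partial X|:X\cap T=S\},\qquad S\subseteq T.$$
By Menger's theorem and the degree bounds, $\lambda_H(S)$ is the maximum number of vertex-disjoint paths from $S$ to $T\setminus S$.

We turn $G$ into a network $H_0$. Attach a new leaf $t$ to one vertex of each cluster $C_t$. These leaves are the terminals. Then replace each $v\in V$ by a path that has one vertex for each edge at $v$, and attach that edge there.

**Lemma 5.** *Every light set $S$ satisfies $\lambda_{H_0}(S)\ge\alpha|S|$, where $\alpha=\varepsilon/(23\Delta)$.*

*Proof.* Let $X'$ be a vertex set of $H_0$ with $X'\cap T=S$, and put $b=|\partial X'|$. Let $X$ consist of the vertices of $G$ whose whole path lies in $X'$. If $uv\in E$ with $u\in X$ and $v\notin X$, then $\partial X'$ contains $uv$ or an edge of the path of $v$. Thus $|\partial X|\le\Delta b$ in $G$.

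Each cluster, together with its terminal, gives a connected subgraph of $H_0$. These subgraphs are disjoint, so $X'$ splits at most $b$ of them. Any other cluster $C_t$ lies inside $X$ if $t\in S$ and outside $X$ if $t\notin S$. For $Y=\bigcup_{t\in S}C_t$ we obtain $\rho(X\cap Y)\ge|S|-b$ and $\rho(X\setminus Y)\le4\Delta b$. By (1), $|S|\le b+2\Delta b+20\Delta b/\varepsilon\le b/\alpha$. □

### 3.2 Reducing the Network

Random constraints over a fixed alphabet fail at a constant rate, and these failures would interrupt a long, thin part of $H_0$. We therefore simplify such parts first.

A network is *reduced* if all its inner vertices have degree 3 and deleting any edge changes its cut function. Any network can be made reduced without changing its cut function. One repeatedly deletes unnecessary edges, deletes isolated inner vertices, and replaces the two edges at an inner vertex of degree 2 by a single edge. The edges of the result correspond to internally disjoint paths of the original network.

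**Lemma 6.** *In a reduced network, every set $D$ of inner vertices satisfies*
$$|D|\le4|\partial D|^9.\tag{3}$$

We defer the proof to Appendix A. Related size bounds are known for cut-preserving graphs that need not be subgraphs (Kratsch and Wahlström, 2012), and for topological minors that preserve two systems of paths (Chekuri and Chuzhoy, 2015).

Call a set $D$ of inner vertices *solid* if it is connected and every component of $H-D$ contains a terminal.

**Lemma 7.** *If a network satisfies (3), then each inner vertex $o$ lies in at most $e^{70b}$ solid sets $D$ with $|\partial D|=b$.*

Bounds of this kind belong to recent work on percolation (Easo et al., 2025; Hartarsky et al., 2026), and we claim no novelty for this one. We prove the finite version that we need by the random contraction method of Karger (1993).

*Proof.* Start with the partition in which $T$ is one class and each inner vertex is a class. Repeatedly select a smallest class $C$ not containing $T$, pick a uniformly random edge of $\partial C$, and merge the classes at its ends. By (3), $\partial C$ is never empty, so the process ends with a single class.

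Fix a solid set $D\ni o$ with $|\partial D|=b$. Suppose that no edge of $\partial D$ has been picked and that $D$ is not yet a class. For the selected class put $k=|\partial C|$ and $a=|\partial C\cap\partial D|$. Since $D$ is solid, $a\le k-1$. The next edge avoids $\partial D$ with probability
$$1-a/k\ge e^{-a/\sqrt k}.$$
For $k=1$ this is trivial. For $k\ge2$, concavity gives $\ln(1-a/k)\ge-a\ln k/(k-1)$, and $\ln k\le(k-1)/\sqrt k$.

Charge $1/\sqrt k$ to each of the $a$ ends of edges of $\partial D$ that lie in $C$. A selected class either at least doubles in size or joins the class of $T$. By (3), each of the $2b$ ends therefore receives a total charge of at most $\sum_{j\ge0}(2^j/4)^{-1/18}<30$.

So along every run that avoids $\partial D$ until $D$ becomes a class, the product of the avoidance probabilities is at least $e^{-60b}$. The probability of such a run is the expectation of this product when each step is conditioned to avoid $\partial D$. Hence $D$ becomes a class with probability at least $e^{-60b}$.

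In one run, the class of $o$ takes at most $4b^9$ values of size at most $4b^9$. The number of sets $D$ is thus at most $4b^9e^{60b}\le e^{70b}$. □

### 3.3 Random Local Constraints

Let $\mathbb A=\mathbb F_2^{2s}$. An *assignment* $y$ gives each edge of a network a symbol from $\mathbb A$. A *local constraint* is a homogeneous linear condition on the symbols at one inner vertex. The *terminal support* of $y$ is the set of terminals whose edge has a nonzero symbol.

**Lemma 8.** *Let $H$ be a network that satisfies (3), in which every terminal has an inner neighbor. Suppose that $\lambda_H(S)\ge\alpha|S|$ for all light sets $S$. If $s\ge s_0(\alpha)$, there are local constraints whose solution space has dimension at least $\alpha s|T|/8$ and contains no nonzero assignment with light terminal support.*

The random constraints and their expansion as an Ising sum are adapted from random tensor networks (Hayden et al., 2016).

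*Proof.* Put $Q=2^s$. Give $\mathbb A$ a symplectic form, and give each power of $\mathbb A$ the sum of these forms. At every inner vertex $v$, choose independently a uniformly random subspace $\Lambda_v\subseteq\mathbb A^{\deg v}$ with $\Lambda_v=\Lambda_v^\perp$. Let $W$ be the space of assignments whose symbols at each $v$ lie in $\Lambda_v$. Let $K\subseteq W$ consist of those that vanish on all terminal edges.

*Dimension.* Consider the space with one symbol for each end of an edge at an inner vertex. Its subspace $\Lambda=\bigoplus_v\Lambda_v$ satisfies $\Lambda=\Lambda^\perp$. Let $I$ consist of the vectors that vanish on terminal edges and agree at the two ends of every other edge. In characteristic two, $I^\perp$ is the space of all assignments. Thus $W=\Lambda\cap I^\perp=(\Lambda+I)^\perp$ and $K=\Lambda\cap I$, which gives
$$\dim W-\dim K=\dim\Lambda-\dim I=s|T|.$$

Fix a subspace $U\subseteq\mathbb A$ of dimension $s+\lceil\alpha s/4\rceil$. For large $s$ we have $|U|\le Q^{1+\alpha/2}$. Let $\mathcal C$ be the intersection of $U^T$ with the projection of $W$ to the terminal edges. Counting linear conditions gives $\dim\mathcal C\ge\alpha s|T|/4$.

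Call a nonzero word of $\mathcal C$ *minimal* if its support is minimal under inclusion among nonzero words. Call a terminal *bad* if it lies in the support of a minimal word with light support. We show that in some outcome few terminals are bad.

*An expansion.* The symplectic group is transitive on nonzero vectors. A fixed nonzero vector therefore lies in $\Lambda_v$ with probability $1/(Q^{\deg v}+1)$. Put $\gamma=\prod_vQ^{\deg v}/(Q^{\deg v}+1)$. For any assignment $y$,
$$\Pr[y\in W]=\gamma\prod_v\Big(Q^{-\deg v}+\mathbf 1[y\text{ vanishes at }v]\Big)=\gamma\sum_PQ^{-2e(P)-|\partial P|}.\tag{4}$$
Here $P$ ranges over the sets of inner vertices that contain every inner end of a nonzero edge of $y$, and $e(P)$ is the number of edges inside $P$. These edges have $Q^{2e(P)}$ assignments. Summing (4) over the $y$ that vanish on terminal edges gives
$$\mathbb E|K|=\gamma Z,\qquad Z=\sum_PQ^{-|\partial P|},$$
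where the last sum runs over all sets of inner vertices.

*Bad terminals.* Fix a terminal $t$ with neighbor $o$. Suppose $t$ lies in the light support $S$ of a minimal word. This word has $|K|$ preimages $y\in W$. In each of them, the nonzero edges connect all of $S$. Otherwise, keeping only the component of $t$ would give a nonzero word of $\mathcal C$ with smaller support.

In (4), such a $y$ contributes only sets $P$ in which the neighbors of all terminals of $S$ lie in the component of $o$. Write $S\sim P$ if this holds, $S$ is light, and $t\in S$. Then
$$\mathbb E\big[|K|\cdot\mathbf 1[t\text{ is bad}]\big]\le\gamma\sum_{P\ni o}Q^{-|\partial P|}\sum_{S\sim P}|U|^{|S|}.\tag{5}$$

We bound (5) by a Peierls argument. Let $P_o$ be the component of $o$ in $P$. Let $D(P)$ be the union of $P_o$ and the components of $H-P_o$ that contain no terminal. By (3), each such component is adjacent to $P_o$, so $D(P)$ is solid.

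Every edge of $\partial D(P)$ joins $P_o$ to a vertex outside $P$. For a fixed solid set $D$, the injective map $P\mapsto P\,\triangle\,D$ therefore lowers $|\partial P|$ by exactly $|\partial D|$ whenever $D(P)=D$. Hence
$$\sum_{P:\,D(P)=D}Q^{-|\partial P|}\le Q^{-|\partial D|}Z .$$

Let $D=D(P)$ and $b=|\partial D|$. If $S\sim P$, the terminal edges of $S$ belong to $\partial D$, so there are at most $2^b$ choices of $S$. Moreover,
$$b-|S|=|\partial(D\cup S)|\ge\lambda_H(S)\ge\alpha|S|.$$
Thus $|U|^{|S|}\le Q^{b(1+\alpha/2)/(1+\alpha)}\le Q^{(1-\alpha/4)b}$. By Lemma 7, the right side of (5) is at most
$$\gamma Z\sum_{b\ge1}\big(2e^{70}Q^{-\alpha/4}\big)^b\le\frac\alpha{16}\,\mathbb E|K|,$$
provided that $s\ge s_0(\alpha)$. Summing over $t$ shows that some outcome has at most $\alpha|T|/16$ bad terminals.

*The constraints.* Fix this outcome. Require all terminal symbols to lie in $U$, and those of bad terminals to vanish. The surviving words of $\mathcal C$ form a space of dimension at least
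$$\alpha s|T|/4-2s\cdot\alpha|T|/16=\alpha s|T|/8.$$
No nonzero surviving word has light support, since that support would contain the support of a minimal word, and hence a bad terminal.

Finally, choose $\dim K$ bit positions onto which $K$ projects bijectively, and require these bits to vanish. This leaves exactly one assignment for each surviving word. All constraints used are local. □

### 3.4 Proof of Theorem 2

Put $s=\lfloor\log_2L/(4\Delta+4)\rfloor$, and choose $L_0$ so that $s\ge\max\{1,s_0(\alpha)\}$. We use only the labels in $\mathbb A^{2\Delta+2}$, of which there are between $\sqrt L$ and $L$. If $|T|=1$, then $\tau\le4\Delta$, and it suffices to require all $n>\delta$ vertices to have the same label.

Otherwise, reduce $H_0$. Each terminal keeps its edge, because $H_0$ is connected. If an edge now joins two terminals, restore one inner vertex of its path. This preserves (3) and the cut function, so Lemmas 5 and 6 allow us to apply Lemma 8. Transfer the constraints to $H_0$ by requiring zero on deleted edges and equal symbols along the path of each remaining edge.

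The path of a vertex $v\in V$ meets at most $2\Delta+1$ edges of $H_0$. The label of $v$ lists their symbols, padded with zeros, and one *cluster symbol*. We impose the following conditions.

- The label of $v$ satisfies the local constraints on its path.
- Adjacent vertices agree on the symbol of their common edge.
- Adjacent vertices in the same cluster have the same cluster symbol.
- At the vertex to which $t$ is attached, the cluster symbol equals the symbol of the edge of $t$.

Let $f$ count the violated conditions and the uses of other labels. The labelings of energy zero correspond to the solutions in Lemma 8. The difference of two distinct solutions has a terminal support that is not light. The two labelings therefore differ in the cluster symbols of more than $\delta$ vertices. So every labeling of energy zero is a $\delta$-mode. Since $s\ge\log_2L/(16\Delta)$,
$$\log_2\mathsf M_\delta(G,L)\ge\frac18\cdot\frac\varepsilon{23\Delta}\cdot\frac{\log_2L}{16\Delta}\cdot\frac\tau{4\Delta}\ge\frac{\varepsilon\,\tau\log_2L}{12000\,\Delta^3}.$$
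The upper bound is Lemma 1. □

## 4 Construction for Binary Labels

To prove Theorem 3, we find a large minor of $G$ with high degrees and no short cycles, and put a spin glass on it. The first step follows the idea of extracting tree-like structure from expansion by random sampling (Gaboriau and Lyons, 2009; Kun, 2013; Bowen, 2019).

**Lemma 9.** *Fix $\Delta$ and $\eta$. For every sufficiently large integer $\ell$ there is a $c'>0$ with the following property. For every $\delta\ge2$ there is a $\delta'$ such that every graph $G$ of maximum degree at most $\Delta$ with $\tau_{\delta'}(G)\ge\eta n$ has a minor with at least $c'n$ vertices, no cycle of length at most $\delta$, and all degrees in $[\ell^{0.99},\ell^{1.01}]$.*

*Proof.* Put $\phi=\eta/2$. Repeatedly remove a set $D$ of at most $\delta'$ vertices that has fewer than $\phi|D|$ edges to the rest of the current graph. Let $G'$ be the final graph, with $m$ vertices. Then $\tau_{\delta'}(G)\le\phi n+m$, so $m\ge\eta n/2$.

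In $G'$, every set of size at most $\delta'$ satisfies $|\partial D|\ge\phi|D|$. In particular, all components have more than $\delta'$ vertices. For $\delta'\ge\ell$, cutting spanning trees as in Section 3.1 partitions $G'$ into connected *blocks* with sizes in $[\ell,2\Delta\ell]$.

Let $\mathcal L$ be the Laplacian of $G'$. The matrix $P=I-\mathcal L/(2\Delta)$ is symmetric, stochastic and positive semidefinite. Cheeger's inequality (Dodziuk, 1984) states that if all subsets $D$ of a set $B$ satisfy $|\partial D|\ge\phi|D|$, then $\langle g,\mathcal Lg\rangle\ge\phi^2\|g\|^2/(2\Delta)$ for every $g$ supported in $B$. So each principal submatrix of $P$ of order at most $\delta'$ has norm at most $1-\phi^2/(4\Delta^2)$. Choose $t=O(\log\ell)$ such that the $t$-th power of this number is at most $\ell^{-3}$, and put $u=t+1$.

Sample $N=\lfloor m/(4u^2)\rfloor$ independent walks of $t$ steps, with transition matrix $P$ and uniform starting points. For large $\delta'$ we have $N\ge m/(8u^2)$. Regard each walk as an edge between the blocks of its ends. A given walk meets another walk with probability at most $Nu^2/m\le1/4$.

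Let $\Pi$ be the 0-1 matrix that indicates pairs of vertices in the same block. Its norm is at most $2\Delta\ell$. A given walk lies on a cycle of length $k\le\delta$ in the multigraph of blocks, including $k=1,2$, with probability at most
$$(2N)^{k-1}m^{-k}\operatorname{tr}\big((P^t\Pi)^k\big)\le(2\Delta/\ell^2)^k .$$
For the last inequality, choose $\delta'$ larger than the size of any ball of radius $\delta(t+2\Delta\ell)$ in a graph of maximum degree $\Delta$. Each diagonal entry can then be computed within such a ball, and is at most $(2\Delta\ell\cdot\ell^{-3})^k$. For large $\ell$ these probabilities sum to at most $1/4$, whatever the value of $\delta$.

Now mark each block independently with probability $p=1/(4u)$. Keep a walk if it meets no other walk, lies on no cycle of length at most $\delta$, and the marked blocks that it visits are exactly its two end blocks. A walk is kept with probability at least $\frac12p^2(1-up)\ge p^2/4$. Some outcome therefore keeps at least $m/(512u^4)$ walks.

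Each kept walk contains a path between its end blocks whose interior avoids all marked blocks. These paths are disjoint. They define a minor with at most $m/\ell$ vertices, maximum degree at most $2\Delta\ell$, and no cycle of length at most $\delta$.

Repeatedly delete vertices of degree less than $\ell/(1024u^4)$. At least $m/(1024u^4)$ edges remain, and hence at least $m/(1024u^4\Delta\ell)$ vertices. For large $\ell$ their degrees lie in the required interval. □

**Lemma 10.** *Let $\ell$ exceed a suitable absolute constant. Let $F$ be a simple graph with $h$ vertices, no cycle of length at most $\delta$, and all degrees in $[\ell^{0.99},\ell^{1.01}]$. Then $\log_2\mathsf M_\delta(F,2)\ge\ell^{-0.1}h/4$.*

*Proof.* Put each vertex in a set $R$ independently with probability $r=\ell^{-0.1}$. Give each edge of $\partial R$ an independent uniform sign $J_{uv}$, and set $J_{uv}=0$ otherwise. Choose $x_R\in\{\pm1\}^R$ uniformly. For $u\notin R$, let $x_u$ be the sign of $\sum_vJ_{uv}x_v$, with ties resolved as $+1$. Define the *margin* of any vertex $v$ as $m_v=x_v\sum_uJ_{uv}x_u$, and call $v$ *weak* if $m_v<2$.

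By Chernoff's bound, a vertex outside $R$ has at least $\ell^{0.89}/2$ neighbors in $R$, except with probability $O(1/\ell)$. Its margin is the absolute value of a sum of independent signs, one for each such neighbor. So it is weak with probability $O(\ell^{-0.44})$.

Now let $v\in R$. Except with probability $O(1/\ell)$, it has at least $\ell^{0.99}/2$ neighbors outside $R$, each with at most $2\ell^{0.91}$ neighbors in $R$. Given $R$ and $x_R$, the terms $J_{uv}x_ux_v$ of its margin are independent. If $u$ has $k$ neighbors in $R$, then by symmetry its term has mean $\mathbb E|S_k|/k$, where $S_k$ is a sum of $k$ independent signs. By Khintchine's inequality this is at least $(2k)^{-1/2}$. Thus $m_v$ has mean at least $\ell^{0.535}/4$ and variance at most $\ell^{1.01}$. By Chebyshev's inequality, $v$ is weak with probability $O(\ell^{-0.06})$.

The expected number of weak vertices is therefore $O(\ell^{-0.16}h)$. Put $q=\ell^{-0.15}$. For large $\ell$ we can fix $R$ and $J$ so that $|R|\ge rh/2$ and at least half of the choices of $x_R$ give at most $qh$ weak vertices. There are at most $(2e/q)^{qh}$ possibilities for such a weak set together with its labels. Hence at least $2^{rh/4}$ labelings share a weak set $B$ and agree on it.

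Take the energy $-\sum_{uv}J_{uv}x_ux_v$, and add a large penalty for changing the common labels on $B$. In any of our labelings, flip a nonempty set $D$ of at most $\delta$ vertices outside $B$. Since $D$ induces a forest, the energy changes by
$$2\sum_{v\in D}m_v-4\sum_{uv\subseteq D}J_{uv}x_ux_v\ge4|D|-4(|D|-1)>0.$$
So all these labelings are $\delta$-modes. □

*Proof of Theorem 3.* Since modes are nested, we may assume $\delta\ge2$. Fix $\ell$ large enough for both lemmas, and let $F$ be the minor from Lemma 9. Each vertex of $F$ is represented by a connected set in $G$. Use large penalties to make the labels constant on these sets and to fix all unused vertices. Place each term of the model from Lemma 10 on one corresponding vertex or edge of $G$.

A change of at most $\delta$ labels either incurs a large penalty or flips at most $\delta$ vertices of $F$. Every $\delta$-mode on $F$ thus gives one on $G$, and we can take $c=c'\ell^{-0.1}/4$. □

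## 5 Discussion of the Result

**Lattices and expanders.** Suppose that all sets of at most $2\delta$ vertices satisfy $|\partial D|\ge\phi|D|$. Counting the edges at a fragmenting set gives $\Delta\tau_{2\delta}\ge\phi(n-\tau_{2\delta})$. So Theorem 2 gives $L^{\Omega(\phi n)}$ modes.

For a $k$-dimensional cubic grid and $\delta\le n/4$, this recovers the known order $\log_L\mathsf M_\delta=\Theta(n/\delta^{1/k})$. For any bounded-degree graph with edge expansion $\phi$, the choice $\delta=\lfloor n/4\rfloor$ gives a binary code with local checks, length $\Theta(n)$, dimension $\Omega(\phi n)$ and distance $\Omega(n)$. This closes the gap left by Baspin (2023, Section 5).

**All radii at once.** With more labels, a single model has many modes at every scale.

**Corollary 2.** *Let $G$ be connected with $n\ge2$ and maximum degree at most $\Delta$, and let $L\ge L_0$ as in Theorem 2 with $\varepsilon=1$. Some model on $G$ with $L\lceil\log_2n\rceil$ labels has at least $L^{\tau_{4\delta}(G)/(12000\Delta^3)}$ $\delta$-modes for every $\delta\ge1$.*

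*Proof.* Add an index $0\le j<\lceil\log_2n\rceil$ to each label. Require adjacent indices to agree, and impose the checks for radius $2^j$ where the index is $j$. Solutions with different indices differ on all vertices. For $\delta<n/4$, the solutions with index $\lceil\log_2\delta\rceil$ are therefore $\delta$-modes, and there are enough of them. For larger $\delta$ we have $\tau_{4\delta}=0$, and breaking ties provides one mode. □

**The slack in the radius.** For fixed $L$, one cannot replace $\tau_{(1+\varepsilon)\delta}$ by $\tau_\delta$ in the lower bound, even with a smaller constant. Take bounded-degree expanders and $\delta=\lfloor(1-\frac1{2L})n\rfloor$. Then $\tau_\delta=\Omega(n)$. But distinct modes differ on more than $\delta$ vertices, so the Plotkin bound allows at most $2L$ of them.

## 6 Conclusion

On graphs of bounded degree, the fragmentation numbers determine how many modes a model can have at each scale. Increasing the radius forces the exponential growth rate to zero precisely on hyperfinite classes, for every fixed number of labels.

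The constant $L_0$ from our proof is far too large for practical use, and we do not give an efficient algorithm for finding the models. We do not know whether the bound of Theorem 2 holds with two labels on every graph of bounded degree, or what replaces it when the degree is unbounded.

## Appendix A: Proof of Lemma 6

For a set $D$ of inner vertices of a network $H$, let $H\langle D\rangle$ consist of $D$ and all edges that meet it, where each edge of $\partial D$ ends in its own new terminal.

If $H$ is reduced, then so is $H\langle D\rangle$. Indeed, once the sides of the vertices outside $D$ are fixed, the least number of cut edges that meet $D$ is a value of $\lambda_{H\langle D\rangle}$. A deletion that preserves this function therefore preserves $\lambda_H$.

The network $H\langle D\rangle$ has $|\partial D|$ terminals and at least $3|D|/2$ edges. So it suffices to show that **a reduced network with $h$ terminals has at most $5h^9$ edges**. We need two lemmas. The first uses the linear representation of disjoint paths due to Mason (1972) and Lindström (1973).

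**Lemma 11.** *Let $J_0\subset\dots\subset J_r$ be spanning subgraphs of a network with $h$ terminals. If consecutive ones have different cut functions, then $r\le h^2$.*

*Proof.* Let $X_i$ be the matrix with a separate indeterminate $x_{uv}$ for each ordered pair of distinct vertices adjacent in $J_i$, and zeros elsewhere. Let $M_i$ be the $T\times T$ submatrix of $(I-X_i)^{-1}$.

Let $A,B\subseteq T$ be disjoint and of equal size. By Jacobi's identity, $\det M_i[A,B]\ne0$ exactly when the minor of $I-X_i$ without rows $B$ and columns $A$ is nonzero. The terms of that minor correspond to vertex-disjoint systems consisting of $|A|$ paths from $A$ to $B$ and some directed cycles. Different terms have different monomials. Hence $\det M_i[A,B]\ne0$ exactly when $J_i$ has $|A|$ disjoint paths from $A$ to $B$.

Let $\mathfrak p_i$ be the prime ideal of polynomials over $\mathbb Q$, in $h^2$ variables, that vanish at $M_i$. Setting indeterminates to zero turns $M_i$ into $M_{i-1}$. This is legitimate because $\det(I-X_i)$ has constant term 1. So $\mathfrak p_i\subseteq\mathfrak p_{i-1}$.

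Since the cut functions differ, some pair $A,B$ is linked in $J_i$ but not in $J_{i-1}$. The inclusion is therefore strict. The polynomial ring has Krull dimension $h^2$, so $r\le h^2$. □

Call an edge *critical for $S$* if deleting it lowers the value of the cut function at $S$.

**Lemma 12.** *Let $H$ be reduced with $h$ terminals, let $S\subseteq T$, and let $R$ be a set of edges. Then $H-R$ has at most $(2|R|+1)h^3$ edges that are critical for $S$.*

*Proof.* Work in $H-R$. Fix a maximum family of $p\le h/2$ disjoint paths from $S$ to $T\setminus S$. Call $X$ *tight* if $X\cap T=S$ and $|\partial X|=p$. A tight set contains an initial segment of each path, and only path edges leave it. By submodularity, tight sets are closed under union and intersection. Take a maximal chain $X_0\subset\dots\subset X_k$ of them.

Every critical edge lies in some $\partial X_j$. To see this, let $uv$ be critical, with $u\in X$ and $v\notin X$ for a tight set $X$. If no $X_j$ separates $u$ from $v$, then both lie in some $X_j\setminus X_{j-1}$, because $X_0\subseteq X\subseteq X_k$. The tight set $X_{j-1}\cup(X\cap X_j)$ would then extend the chain. So there are at most $p(k+1)$ critical edges.

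Call the sets $X_j\setminus X_{j-1}$ *layers*. They consist of inner vertices. Consider $r$ consecutive layers that contain no end of an edge of $R$, and let $D$ be their union. Then $H\langle D\rangle$ has at most $2p\le h$ terminals. Every non-path edge meeting $D$ lies inside one layer. Each of the $r$ layers has such an edge, since its vertices have degree 3.

For $0\le i\le r$, obtain $J_i$ from $H\langle D\rangle$ by deleting the non-path edges in all but the first $i$ of these layers. For $i\ge1$, let $D_i$ be the union of those first $i$ layers. In $J_i$, discard the isolated vertices and the paths that avoid $D_i$, and suppress the remaining vertices of $D\setminus D_i$. The result is $H\langle D_i\rangle$. The same operations turn $J_{i-1}$ into $H\langle D_i\rangle$ with at least one edge missing. Since $H\langle D_i\rangle$ is reduced, $J_{i-1}$ and $J_i$ have different cut functions. Lemma 11 gives $r\le h^2$.

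At most $2|R|$ layers contain an end of an edge of $R$. Hence $k+1\le(2|R|+1)(h^2+1)$, and the claim follows. □

Now let $H$ be reduced with $h$ terminals and more than $5h^9$ edges. Then $h\ge1$, since without terminals every edge could be deleted. Put $m=h^3$, and draw edges $e_1,\dots,e_m$ uniformly without replacement.

For each $S\subseteq T$, scan these edges in order, starting with $R_S=\emptyset$. If $e_i$ is critical for $S$ in $H-R_S$, say that $S$ *retains* it. Otherwise add it to $R_S$. Throughout, $\lambda_{H-R_S}(S)=\lambda_H(S)$.

By Lemma 12, each step has fewer than $2h^6$ critical edges among more than $4h^9$ candidates. So the conditional probability of retaining an edge is less than $1/(2m)$. The probability that $S$ retains at least $h$ edges is less than $m^h(2m)^{-h}=2^{-h}$. We can thus fix an outcome in which every $S$ retains at most $h-1$ edges.

Start with $H-\{e_1,\dots,e_m\}$. While its cut function differs from $\lambda_H$ at some $S$, restore the edges retained by $S$. This corrects the value at $S$. By Lemma 11 there are at most $h^2$ such steps, so at most $h^2(h-1)<m$ edges are restored. We end with a proper spanning subgraph of $H$ that has the same cut function. This contradicts the assumption that $H$ is reduced. □
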